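# Sums of squares for the discriminant of symmetric matrices: exponential lower bounds for Krylov decompositions, and the case n = 4

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of squares needed to represent the discriminant of a real symmetric $n\times n$ matrix is studied. The decompositions of Kummer, Watson and Parrilo for $n=3$, and that of Domokos for general $n$, all use linear combinations of the Krylov determinants $\det[u,Au,\dots,A^{n-1}u]$. For $n\ge5$, all Gram matrices of this kind are determined, and the least number of such squares is located within a factor $12/5$. It has order $4^n/\sqrt n$, whereas $O(n^2\log n)$ such squares achieve any fixed relative accuracy. Decompositions with arbitrary summands need at least $2^{n-1}$ squares if their span is invariant under sign changes of the coordinates. With no restriction at all, the minimum for $n=4$ is shown to be five. The unrestricted growth rate remains open.

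**Key words.** Sums of squares – discriminant – Gram matrices – semidefinite programming – harmonic polynomials.

## 1. Introduction

Semidefinite programming can find a sum of squares decomposition of a polynomial, but it gives little control over the number of terms. Parrilo [Par03, Section 7.3] illustrates this with the discriminant $D_n$ of a real symmetric matrix of order $n$. Minimizing the trace of a Gram matrix, he obtains seven squares for $n=3$, and he points out that finding the least possible number, which we call $\mu(n)$, is an unsolved problem.

The best published results known to us are due to Domokos [Dom11]. They are $\mu(3)=5$, $\mu(4)\le7$, and a general upper bound $h_n\sim\frac38\,4^n/\sqrt{\pi n}$ that had been conjectured by Lax. The general bound comes from an orthonormal basis of one particular space of forms, which we call *Krylov forms*. For $n=3$, the reduction from seven squares to five takes place inside that space, by a better choice of Gram matrix. It is natural to ask how much this freedom is worth for larger $n$.

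In this paper we show that it is worth only a constant factor. For $n\ge5$, every decomposition of $D_n$ into squares of Krylov forms has at least $\frac5{24}h_n$ terms, even if the squares may be given negative or complex coefficients. The reason is that Krylov forms satisfy very few quadratic relations, and all the nonzero ones have exponentially large rank. We also prove an exponential lower bound for decompositions with a sign symmetry, whatever their summands, and we settle the first open case of the unrestricted problem by showing that $\mu(4)=5$. We do not obtain an exponential lower bound for $\mu(n)$ itself.

The rest of the paper proceeds as follows. Section 2 states the problem and reviews the known decompositions. Section 3 introduces Krylov forms and their Gram matrices, and Section 4 classifies the latter. Section 5 contains the main result (Theorem 5.1) and a comparison with earlier work. Section 6 discusses the consequences for semidefinite programming, including symmetric and approximate solutions. Section 7 treats matrices of order four.

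### 1.1. Notation

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, with $n\ge3$, and let $N=\binom n2$. We write $u\cdot w=\sum_iu_iw_i$, without conjugation, and $\partial_\xi$ for the derivative in the direction $\xi\in\mathbb C^n$.

Polynomials are paired by the *Fischer product* $\langle p,q\rangle:=(p(\partial)q)(0)$. This is a symmetric bilinear form, positive definite on real polynomials and invariant under orthogonal substitutions. Multiplication by $\xi\cdot u$ is adjoint to $\partial_\xi$. Spaces of polynomials have complex coefficients unless they are called real.

## 2. The discriminant as a sum of squares

If $A\in\mathcal S^n$ has eigenvalues $\lambda_1,\dots,\lambda_n$, its discriminant is

$$D_n(A)=\Delta(\lambda)^2,\qquad \Delta(\lambda):=\prod_{i<j}(\lambda_j-\lambda_i).$$

It is a form of degree $2N$ in the entries of $A$.

**Problem 2.1.** Find the least $m=\mu(n)$ for which there are real forms $f_i$ of degree $N$ with

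$$D_n=f_1^2+\dots+f_m^2. \tag{2.1}$$

### 2.1. Known decompositions

Kummer [Kum43] wrote $D_3$ as a sum of seven squares, and Watson [Wat56] as a sum of five. Decompositions exist for every $n$; see [Ily92, Lax98] and the history in [Dom11].

Lax observed that any nonzero orthogonally invariant space of forms of degree $N$ vanishing on the real zeros of $D_n$ yields a decomposition. Domokos found such a space isomorphic to the spherical harmonics of degree $n$. The approach was later extended to symmetric spaces [Gor10] and to Hermitian matrices [Dom13]. We will use the following lower bound.

**Theorem 2.2 ([Dom11, Theorem 7.3]).** $\mu(3)=5$.

## 3. Krylov forms and their Gram matrices

### 3.1. Harmonic polynomials background

Let $H_d=H_d(\mathbb C^n)$ be the space of harmonic forms of degree $d$ in $u_1,\dots,u_n$. It is the orthogonal complement of the multiples of $u\cdot u$, it is irreducible under $SO(n)$, and

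$$\sum_d \dim H_d\,t^d=\frac{1-t^2}{(1-t)^n}.$$

In particular,

$$h_n:=\dim H_n=\binom{2n-2}{n-2}+\binom{2n-3}{n-2},\qquad s_n:=\dim H_{n-1}=\binom{2n-3}{n-2}+\binom{2n-4}{n-2}.$$

**Lemma 3.1.** *For $\xi\ne0$ and $d\geq 1$, the map $\partial_\xi:H_d\to H_{d-1}$ is onto.*

*Proof.* If $q\in H_{d-1}$ is orthogonal to the image, then $(\xi\cdot u)q$ is a multiple of the irreducible polynomial $u\cdot u$. Hence so is $q$, and therefore $q=0$. □

### 3.2. Krylov decompositions

For $g\in SO(n)$ with columns $x_1,\dots,x_n$, put

$$v_g(u):=\prod_{i=1}^n(x_i\cdot u).$$

This is a rotation of the monomial $v:=u_1\cdots u_n$, so it is a unit vector of $H_n$. If $A=g\,\mathrm{diag}(\lambda)\,g^T$, Vandermonde's formula gives

$$K_A(u):=\det[u,Au,\dots,A^{n-1}u]=\Delta(\lambda)\,v_g(u). \tag{3.1}$$

**Definition 3.2.** A *Krylov form* is a polynomial $f_p(A):=\langle p,K_A\rangle$, where $p\in H_n$.

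Equivalently, a Krylov form is a linear combination of the coefficients of $K_A(u)$, or of the determinants $K_A(u)$ for constant vectors $u$. By irreducibility the $v_g$ span $H_n$, so the Krylov forms are a copy of $H_n$.

This copy is the module of [Dom11, Section 6], whose highest weight vector is $K_A(\xi)$ with $\xi\cdot\xi=0$. For $n=3$, every summand in (2.1) is a Krylov form [Dom11, Proposition 7.1].

**Definition 3.3.** A *Gram form* is a symmetric bilinear form $B$ on $H_n$ such that

$$B(v_g,v_g)=1\qquad\text{for all } g\in SO(n). \tag{3.2}$$

By (3.1), the identity $D_n=\sum_{i=1}^m c_if_{p_i}^2$ holds exactly when

$$B(p,q)=\sum_{i=1}^m c_i\langle p_i,p\rangle\langle p_i,q\rangle \tag{3.3}$$

is a Gram form. This form has rank at most $m$. The Fischer product is itself a Gram form, which is Domokos's bound $\mu(n)\le h_n$. One differentiation saves about half of the terms.

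**Proposition 3.4.** *$D_n$ is a sum of $s_n$ squares of real Krylov forms.*

*Proof.* We have $\partial_{u_1}v_g=\sum_i g_{1i}\prod_{j\ne i}(x_j\cdot u)$. The $n$ products are orthonormal and $\sum_ig_{1i}^2=1$. Therefore

$$D_n(A)=\langle\partial_{u_1}K_A,\partial_{u_1}K_A\rangle .$$

Now expand $\partial_{u_1}K_A$ in a real orthonormal basis of $H_{n-1}$. □

*Example 3.5.* For $n=3$, write $\partial_{u_1}K_A(u)=u^TCu$, where $C$ is symmetric of trace zero. Then

$$D_3(A)=2\operatorname{trace}C^2=3C_{11}^2+(C_{22}-C_{33})^2+4\left(C_{12}^2+C_{13}^2+C_{23}^2\right). \tag{3.4}$$

This recovers Watson's count of five squares.

## 4. Quadratic relations

Throughout this section $n\ge5$. Let $\mathcal C$ be the space of symmetric bilinear forms $B$ on $H_n$ for which $B(v_g,v_g)$ does not depend on $g$. It contains the Gram forms, and also the quadratic relations among Krylov forms, for which the constant is zero. It is a complex subspace stable under $SO(n)$, hence under $G:=SO(n,\mathbb C)$. Our aim is to determine it.

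### 4.1. Polynomials in two vectors

Let $I\subset\mathbb C[u,w]$ be the ideal generated by $u\cdot u$, $w\cdot w$ and $u\cdot w$, and let $Z$ be its zero set. A polynomial is *pluriharmonic* if it is orthogonal to $I$. Every polynomial is uniquely the sum of a pluriharmonic one and an element of $I$.

This splitting is preserved by $G$. It is also preserved by $GL_2(\mathbb C)$, acting by right multiplication on the $n\times2$ matrix $(u,w)$. Fix

$$\xi=(1,\mathrm i,0,\dots,0),\qquad \eta=(0,0,1,\mathrm i,0,\dots,0),\qquad \delta=(\xi\cdot u)(\eta\cdot w)-(\eta\cdot u)(\xi\cdot w).$$

**Theorem 4.1 (Kashiwara–Vergne [KV78]).** *For $n\geq 5$, the pluriharmonic polynomials decompose under $G\times GL_2(\mathbb C)$ as*

$$\bigoplus_{a\ge b\ge0}V_{a,b}\otimes F_{a,b}.$$

*Here $V_{a,b}$ and $F_{a,b}$ are irreducible, with highest weights $(a,b,0,\dots,0)$ and $(a,b)$. A joint highest weight vector is $(\xi\cdot u)^{a-b}\delta^b$.*

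The weight spaces of $F_{a,b}$ are one dimensional. Hence the pluriharmonic polynomials of bidegree $(d,d)$ are the orthogonal sum of $G$-modules $T_{d,b}\cong V_{2d-b,b}$, for $0\le b\le d$. Their highest weight vectors are

$$t_{d,b}=\big((\xi\cdot u)(\xi\cdot w)\big)^{d-b}\delta^b .$$

Exchanging $u$ and $w$ acts on $T_{d,b}$ by $(-1)^b$, as one checks on $t_{d,b}$.

To $T\in T_{d,b}$, with $d\le n$, we associate the bilinear form on $H_n$ given by

$$B_T(p,q):=\big\langle (u\cdot w)^{n-d}\,T(u,w),\;p(u)q(w)\big\rangle .$$

Write $\mathcal B_{d,b}$ for the space of these forms.

**Lemma 4.2.** *The space of symmetric bilinear forms on $H_n$ is the direct sum of the pairwise nonisomorphic irreducible modules $\mathcal B_{d,b}\cong V_{2d-b,b}$, over $0\le b\le d\le n$ with $b$ even.*

*Proof.* Every symmetric form can be written as $\langle k,p(u)q(w)\rangle$, with $k$ symmetric of bidegree $(n,n)$. Multiples of $u\cdot u$ and $w\cdot w$ contribute nothing. Modulo these, $k=T+(u\cdot w)k'$, where $T$ is pluriharmonic and both $T$ and $k'$ are symmetric. Repeating this with $k'$ shows that the listed spaces span.

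If $u_0\cdot u_0=w_0\cdot w_0=0$, then $p=(u_0\cdot u)^n$ and $q=(w_0\cdot u)^n$ are harmonic, and

$$B_T(p,q)=(n!)^2(u_0\cdot w_0)^{n-d}\,T(u_0,w_0).$$

For $T=t_{d,b}$, no factor on the right vanishes identically on the irreducible variety of such pairs. Thus $\mathcal B_{d,b}\ne0$, and it is isomorphic to $T_{d,b}$. The highest weights are distinct, so the sum is direct. □

### 4.2. The space of Gram forms

**Theorem 4.3.** *For $n\ge5$,*

$$\mathcal C=\mathcal B_{0,0}\oplus\mathcal B_{1,0}\oplus\mathcal B_{2,2}\oplus\mathcal B_{3,2}.$$

*The Gram forms are obtained by adding to the Fischer product an arbitrary element of the sum of the last three modules.*

*Proof.* By Lemma 4.2, the submodule $\mathcal C$ is a sum of some of the $\mathcal B_{d,b}$. It contains $\mathcal B_{0,0}$, which is spanned by the Fischer product.

Let $d\ge1$. If $\mathcal B_{d,b}\subset\mathcal C$, then $B\mapsto B(v,v)$ is an invariant functional on a nontrivial irreducible module, so it is zero. Conversely, if this functional is zero, then $B(v_g,v_g)=0$ for all $g$ and all $B\in\mathcal B_{d,b}$. In particular, the second assertion follows from the first.

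Applying $(\partial_u\cdot\partial_w)^{n-d}$ to $v(u)v(w)=\prod_iu_iw_i$ gives

$$B_T(v,v)=(n-d)!\,\langle T,\varphi_d\rangle,\qquad \varphi_d:=e_d(u_1w_1,\dots,u_nw_n),$$

where $e_d$ is the elementary symmetric function. Let $\varphi_{d,b}\in T_{d,b}$ be the components of the pluriharmonic part of $\varphi_d$. For even $b$, we have shown that

$$\mathcal B_{d,b}\subset\mathcal C\iff\varphi_{d,b}=0. \tag{4.1}$$

*The case $d\le3$.* Let $\pi_d=\sum_i(u_iw_i)^d$. Since $\pi_1\in I$, Newton's identities give

$$\varphi_1\equiv0,\qquad\varphi_2\equiv-\tfrac12\pi_2,\qquad\varphi_3\equiv\tfrac13\pi_3\pmod I.$$

The polynomials $\sum_iu_i^jw_i^{2d-j}$ span a copy of $F_{2d,0}$. So the pluriharmonic part of $\pi_d$ lies in $T_{d,0}$.

This part is nonzero for $d=2,3$. Indeed, the point $u=w=(1,1,\mathrm i\sqrt2,0,\dots,0)$ lies in $Z$, and there $\pi_2=6$ and $\pi_3=-6$. Thus for $1\le d\le3$ and $b$ even, the vanishing components are exactly $\varphi_{1,0}$, $\varphi_{2,2}$ and $\varphi_{3,2}$.

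*The case $4\le d\le n$.* Suppose that $\varphi_{d,b}=0$ for some even $b\le d$. Let $S^d$ denote the space of binary forms of degree $d$, and take any $\psi=\ell_1\cdots\ell_d\in S^d$ with pairwise nonproportional linear factors.

Any three of the $\ell_i^2$ form a basis of $S^2$. As $d\ge4$, each $\ell_i^2$ occurs in a linear relation with the others, and a generic relation $\sum_ic_i\ell_i^2=0$ has all $c_i\ne0$. Rescaling the $\ell_i$ changes $\psi$ only by a nonzero scalar, so we may assume that $\sum_i\ell_i^2=0$.

Write $\ell_i(y)=u_iy_1+w_iy_2$, and put $u_i=w_i=0$ for $i>d$. The relation says precisely that $(u,w)\in Z$. For any $2\times2$ matrix $\gamma$ with columns $y,z$, the pair $(u,w)\gamma$ also lies in $Z$. Hence

$$\psi(y)\psi(z)=\varphi_d\big((u,w)\gamma\big)=\sum_{b'\ne b}\varphi_{d,b'}\big((u,w)\gamma\big).$$

As a function of $\gamma$, the right side has no component of type $F_{2d-b,b}$ under right multiplication.

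By the Cauchy formula, the isotypic components of the polynomials in $\gamma$ are the same for left and for right multiplication. In bidegree $(d,d)$ they are therefore the Clebsch–Gordan summands

$$S^d\otimes S^d=\bigoplus_{b'=0}^dS^{2d-2b'}.$$

So $\psi\otimes\psi$ has zero projection on $S^{2d-2b}$, for every $\psi$ with distinct roots. These tensors span the symmetric square of $S^d$, which contains $S^{2d-2b}$ because $b$ is even. This is a contradiction, and (4.1) completes the proof. □

## 5. A lower bound on the number of squares

Define

$$r_n:=3\binom{2n-5}{n-2}-\binom{2n-6}{n-2}.$$

**Theorem 5.1.** *Let $n\ge5$. If $D_n=\sum_{i=1}^mc_if_i^2$, where the $f_i$ are Krylov forms and $c_i\in\mathbb C$, then*

$$m\ge r_n\ge\tfrac5{24}h_n .$$

*Consequently, the least number of squares of real Krylov forms with sum $D_n$ lies between $r_n$ and $s_n\le\frac{12}5r_n$, where*

$$r_n\sim\frac5{64}\,\frac{4^n}{\sqrt{\pi n}},\qquad s_n\sim\frac{3}{16}\,\frac{4^n}{\sqrt{\pi n}}.$$

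*Proof.* By (3.3), the space $\mathcal C$ contains a nonzero form of rank at most $m$. Such forms make up a nonempty, closed, $G$-stable subset of the projective space $\mathbb P(\mathcal C)$.

A connected solvable algebraic group acting on a nonempty projective variety has a fixed point [Bor91, Theorem 10.4]. Applying this to a Borel subgroup of $G$, we find a highest weight vector of $\mathcal C$ that has rank at most $m$. By Theorem 4.3, it is a multiple of $B_T$, where $T$ is one of $t_{0,0}$, $t_{1,0}$, $t_{2,2}$, $t_{3,2}$.

To compute the four ranks, put

$$L:=(\xi\cdot u)\partial_\eta-(\eta\cdot u)\partial_\xi .$$

This operator belongs to the Lie algebra of $G$, so it preserves each $H_d$. Since $\xi\cdot\xi=\xi\cdot\eta=\eta\cdot\eta=0$, the operators $\partial_\xi$ and $\partial_\eta$ commute with multiplication by $\xi\cdot u$ and $\eta\cdot u$. For forms $p,q$ of degree $j$ we also have $(\partial_u\cdot\partial_w)^j\,p(u)q(w)=j!\langle p,q\rangle$. Hence, up to nonzero constants, the four bilinear forms are

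$$\langle p,q\rangle,\qquad\langle\partial_\xi p,\partial_\xi q\rangle,\qquad\langle p,L^2q\rangle,\qquad\langle\partial_\xi p,L^2\partial_\xi q\rangle .$$

By Lemma 3.1, their ranks are

$$h_n,\qquad s_n,\qquad\operatorname{rank}L^2|_{H_n},\qquad\operatorname{rank}L^2|_{H_{n-1}}.$$

The last is the smallest, because $\partial_\xi$ maps $H_n$ onto $H_{n-1}$ and commutes with $L$.

Now $L$ is a root vector in one factor of $\mathfrak{so}_4=\mathfrak{sl}_2\oplus\mathfrak{sl}_2$, acting on the first four variables. Comparing characters gives an isomorphism of $\mathfrak{so}_4$-modules

$$H_{n-1}(\mathbb C^n)\cong\bigoplus_{k=0}^{n-1}H_k(\mathbb C^4)\otimes\mathbb C[u_5,\dots,u_n]_{n-1-k}.$$

The module $H_k(\mathbb C^4)$ is $S^k\otimes S^k$, so $L$ has $k+1$ nilpotent Jordan blocks of size $k+1$ on it. The rank of $L^2$ there is $k^2-1$ for $k\ge1$, and zero for $k=0$. Since

$$\sum_{k\ge1}(k^2-1)t^k=\frac{3t^2-t^3}{(1-t)^3},$$

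the rank of $L^2$ on $H_{n-1}$ is the coefficient of $t^{n-1}$ in $(3t^2-t^3)/(1-t)^{n-1}$. This coefficient is $r_n$, so $m\ge r_n$.

Finally, let $c=\binom{2n-5}{n-2}$. Then

$$\binom{2n-6}{n-2}\le\frac c2,\qquad\binom{2n-4}{n-2}=2c,\qquad\binom{2n-3}{n-2}\le4c,\qquad\binom{2n-2}{n-2}\le8c .$$

Thus $r_n\ge\frac52c$, $s_n\le6c$ and $h_n\le12c$. All three are asymptotic equalities, and $c\sim\frac1{32}4^n/\sqrt{\pi n}$. The upper bound is Proposition 3.4. □

*Remark 5.2.* The same lower bound holds for the discriminant of Hermitian matrices, if the summands are linear combinations of the real and imaginary parts of the coefficients of $K_A$. It suffices to restrict the identity to $\mathcal S^n$.

### 5.1. Interpretation and related work

The method of Lax and Domokos makes two choices: an invariant space of forms, and an invariant Gram matrix on it. Theorem 5.1 shows that, on Domokos's space and for $n\ge5$, the second choice loses a factor of at most $4.8$. To improve the order of growth of the upper bound on $\mu(n)$, one must use summands outside that space.

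The two steps of the proof have precedents. Parameterizing maps of constant norm by decomposing the symmetric square of a space of harmonics is the method of do Carmo and Wallach [dCW71] for minimal immersions of spheres. Here the source is the manifold of orthonormal frames, and only three nontrivial summands survive, whatever the value of $n\geq 5$. Reducing a rank question to Borel-fixed points is a standard device in the study of border rank; see for instance [BB21]. It gives an exponential bound here because the surviving summands are so few.

## 6. Computational considerations

### 6.1. Size of the semidefinite program

For $n\ge5$, the search for a Krylov decomposition is a semidefinite program with a matrix variable of order $h_n$. Theorem 4.3 provides an explicit parameterization of its affine subspace, in the sense of [Par03, Section 6.1]. The number of free variables is

$$\dim V_{2,0}+\dim V_{2,2}+\dim V_{4,2}=O(n^6),$$

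since these modules consist of polynomials of degree at most six in $2n$ variables. Table 6.1 shows how little room there is for reducing the rank.

| $n$ | 5 | 6 | 7 | 8 | 10 |
|---|---|---|---|---|---|
| lower bound $r_n$ | 26 | 90 | 322 | 1176 | 16302 |
| upper bound $s_n$ | 55 | 196 | 714 | 2640 | 37180 |
| Domokos's bound $h_n$ | 91 | 336 | 1254 | 4719 | 68068 |

**Table 6.1.** Bounds on the length of the shortest Krylov decomposition of $D_n$.

### 6.2. The cost of symmetry

We now allow arbitrary summands, and assume instead a finite symmetry. The seven forms displayed in [Par03], for example, are each preserved up to sign when $A$ is conjugated by a diagonal matrix with entries $\pm1$.

**Theorem 6.1.** *Let $f_1,\dots,f_m$ be real forms of degree $N$ such that $c_1D_n\le\sum_if_i^2\le c_2D_n$ on $\mathcal S^n$, where $c_1,c_2>0$. If their span $W$ is invariant under conjugation by diagonal sign matrices, then $m\ge2^{n-1}$.*

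*Proof.* Take a subset $S\subseteq\{1,\dots,n\}$ of even size and split it into pairs. Let $U$ be the space of block diagonal matrices with a block $\left[\begin{smallmatrix}a_j&b_j\\ b_j&a_j\end{smallmatrix}\right]$ on each pair, and a free diagonal entry at each index outside $S$.

The eigenvalues, namely the $a_j\pm b_j$ and the remaining diagonal entries, are linear coordinates on $U$. Every $f\in W$ vanishes where two of them agree. By degree, $f|_U$ is a constant multiple of $\Delta$. Since $c_1>0$, the constant is nonzero for some $f$.

Changing the sign of a coordinate in $S$ negates one $b_j$. This exchanges two eigenvalues and negates $\Delta$. Changing the sign of a coordinate outside $S$ fixes $U$ pointwise. Hence restriction to $U$ maps $W$ equivariantly onto the character $\sigma\mapsto\prod_{i\in S}\sigma_i$ of $\{\pm1\}^n$. All $2^{n-1}$ of these characters therefore occur in $W$. □

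This applies to the trace heuristic in the monomial basis. Sign changes preserve both the feasible set and the objective, so they preserve the optimal face. They therefore preserve the common range of the Gram matrices in its relative interior. Every such matrix has rank at least $2^{n-1}$.

### 6.3. Approximate decompositions

The bound of Theorem 5.1 depends on the identity being exact. The next result uses the familiar random projection argument [JL84].

**Theorem 6.2.** *Let $0<\epsilon<1$ and $m=\lceil32\epsilon^{-2}(N\ln(1+8\pi n)+1)\rceil$. There are real Krylov forms $f_1,\dots,f_m$ such that*

$$(1-\epsilon)D_n\le f_1^2+\dots+f_m^2\le(1+\epsilon)D_n\qquad\text{on }\mathcal S^n .$$

*Proof.* Choose independent standard Gaussian vectors $p_1,\dots,p_m$ in the real part of $H_n$, and put $f_i=f_{p_i}/\sqrt m$. Let

$$\rho(g):=\frac1m\sum_i\langle p_i,v_g\rangle^2-1,\qquad R:=\max_{g\in SO(n)}|\rho(g)|.$$

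By (3.1), it suffices to show that $R\le\epsilon$ with positive probability.

Every rotation is the exponential of a real skew-symmetric matrix of operator norm at most $\pi$. This ball has a $\frac1{4n}$-net with at most $(1+8\pi n)^N$ points. For fixed $g$, the standard chi-squared tail bound gives

$$\Pr\big(|\rho(g)|>\epsilon/2\big)\le2e^{-m\epsilon^2/32}.$$

So with probability at least $1-2/e$, we have $|\rho|\le\epsilon/2$ at the exponentials of all points of the net.

The function $\rho$ is a polynomial of degree at most $2n$ in $g$. For skew-symmetric $X$, the function $t\mapsto\rho(ge^{tX})$ is thus an exponential sum, bounded by $R$, with frequencies of modulus at most $2n\|X\|$. By Bernstein's inequality its derivative is at most $2n\|X\|R$ in modulus.

The exponential map on skew-symmetric matrices does not increase the operator norm length of paths. Therefore $R\le\epsilon/2+2nR/(4n)$, which gives $R\le\epsilon$. □

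Averaging these inequalities over sign changes replaces each $f_i^2$ by the sum of the squares of its isotypic components. There are at most $2^{n-1}$ of these, so Theorem 6.1 is sharp up to a factor $O(n^2\log n)$ for fixed $c_1<c_2$.

## 7. Matrices of order four

For $n=4$ the unrestricted problem can be solved, because the resolvent cubic has a matrix version. Index the entries of $A\in\mathcal S^4$ by $0,1,2,3$, and define

$$M(A):=\begin{bmatrix}
\frac12(a_{00}+a_{11}-a_{22}-a_{33}) & a_{12}-a_{03} & a_{13}+a_{02}\\
a_{12}+a_{03} & \frac12(a_{00}-a_{11}+a_{22}-a_{33}) & a_{23}-a_{01}\\
a_{13}-a_{02} & a_{23}+a_{01} & \frac12(a_{00}-a_{11}-a_{22}+a_{33})
\end{bmatrix}.$$

This correspondence is classical. Up to normalization, its inverse on matrices of trace zero appears in Horn's solution of the absolute orientation problem [Hor87].

**Theorem 7.1.** *For $A\in\mathcal S^4$ we have $D_4(A)=D_3\big(M(A)M(A)^T\big)$. Moreover, $\mu(4)=5$.*

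*Proof.* Identify $\mathbb R^4$ with the quaternions, with basis $1,e_1,e_2,e_3$, and let $P_{ij}$ be the symmetric operator $x\mapsto e_ixe_j$. The multiplication table gives

$$M(A)_{ij}=-\tfrac12\operatorname{trace}(AP_{ij}).$$

Every $g\in SO(4)$ has the form $x\mapsto px\bar q$, with $p,q$ unit quaternions. Then $g^TP_{ij}g$ is the map $x\mapsto(\bar pe_ip)\,x\,(\bar qe_jq)$. It follows that $M(gAg^T)=R_1M(A)R_2^T$ for some $R_1,R_2\in SO(3)$.

Both sides of the claimed identity are thus invariant under conjugation, and we may assume that $A=\mathrm{diag}(\lambda_0,\dots,\lambda_3)$. Then $M$ is diagonal. For $\{i,j,k\}=\{1,2,3\}$,

$$M_{ii}^2-M_{jj}^2=(\lambda_i-\lambda_j)(\lambda_0-\lambda_k).$$

Multiplying the squares of these three expressions proves the identity. Substituting $MM^T$ for $A$ in (3.4) now writes $D_4$ as a sum of five squares.

For the lower bound, restrict any decomposition (2.1) to matrices $\mathrm{diag}(A',t)$, with $A'\in\mathcal S^3$. It becomes

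$$\sum_if_i^2=D_3(A')\det(tI-A')^2 .$$

Leading squares cannot cancel, so each $f_i$ has degree at most three in $t$. Comparing the coefficients of $t^6$ writes $D_3$ as a sum of at most $m$ squares. By Theorem 2.2, $m\ge5$. □

By Theorem 6.1, a sign-invariant decomposition of $D_4$ needs at least eight squares. Already at this order, then, the shortest representation has to break the symmetry of the semidefinite program.
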